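# Watermarking versus Switching: Near-Optimal Safeguards for Uncertified Controllers of Unknown Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned state-feedback gain can be protected by a supervisor that hands control to a known stabilizing gain. We study the price of this protection when the linear plant is unknown and the disturbance has no known law, bound or scale. We give a randomized safeguard with one parameter $\varepsilon$, which adds a small watermark to the input and monitors a least-squares residual. Whatever the learned gain, the squared $\ell_2$ gain of the loop is $O(\varepsilon^{-1}\log^c(1/\varepsilon))$. If the plant is controllable and the learned gain stabilizes it, the expected linear-quadratic cost is within a factor $1+O(\varepsilon)$ of the cost of that gain, at every horizon and for every disturbance sequence fixed independently of the watermark. The constants, including $c$, depend on the plant and the gains. We also give two scalar plants for which a factor $1+\varepsilon$ on the first, with $\varepsilon$ small, forces a squared gain $\Omega(\varepsilon^{-1}\log^2(1/\varepsilon))$ on the second. For this pair, safeguards that only switch between the two gains need squared gain $\exp(\Omega(1/\varepsilon))$, and deterministic safeguards have no finite gain.

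## I. Introduction

A controller learned from data may perform very well, or it may destabilize the plant. Lu and Mo [1] proposed a model-free remedy. Their supervisor applies the learned gain $K_1$ until $\|(K_1-K_0)x\|$ reaches a threshold $M$, and then applies a stabilizing gain $K_0$ for a fixed dwell time. Under i.i.d. noise, the average Linear-Quadratic (LQ) cost is $O(M^2)$ for every $K_1$. If $K_1$ is stabilizing and the dwell time is long enough, the loss relative to $K_1$ vanishes as $M\to\infty$.

The second guarantee is an average over a noise law, and it requires $M$ to be large compared with the noise. A plug-and-play safeguard should ideally need neither condition: it should leave a good controller almost undisturbed under any disturbance, and keep a finite gain under a bad one. The obstacle is that a growing state has two explanations. Without a model, a disturbance acting on a stable loop can look exactly like an unstable loop.

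This paper shows that the two goals are compatible, and finds their worst-case tradeoff up to a power of a logarithm. Our safeguard uses only $K_0$, $K_1$, the measured state and a number $\varepsilon$. The main results are as follows, with constants that depend on the plant, the gains and the cost weights.

1. **Safety (Theorem 2).** On every plant stabilized by $K_0$, the cost is at most $O(\varepsilon^{-1}\log^c(1/\varepsilon))$ times the disturbance energy. This holds for every $K_1$, disturbance, horizon and outcome of the randomization.
2. **Efficiency (Theorem 6).** If the plant is also controllable and stabilized by $K_1$, the expected cost is at most $1+O(\varepsilon)$ times that of $K_1$, for every horizon and every fixed disturbance sequence. Neither this bound nor the previous one has an additive term.
3. **Lower bounds (Theorem 9).** There are two scalar plants for which a cost factor $1+\varepsilon$ on the first has the following price on the second, as $\varepsilon\to0$.

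| Class of safeguards | Best squared gain |
|---|---|
| Deterministic | infinite |
| Randomized switching between $K_0$ and $K_1$ | at least $\exp(\Omega(1/\varepsilon))$ |
| All randomized safeguards | $\varepsilon^{-1}(\log(1/\varepsilon))^{\Theta(1)}$ |

Thus no choice of thresholds, dwell times or memory makes switching competitive in this setting. We also extend the safety bound, and a mean-square form of the efficiency bound, to Lipschitz nonlinear controllers.

### Related Works

*Supervision of uncertified controllers.* The closest work is [1]. Opportunistic switching [2] preserves stability of nonlinear systems, and unfalsified control [3] discards controllers that the data show to be inadequate. Li et al. [4] obtain stability and $\tilde O(T^{2/3})$ regret for a finite pool of controllers on an unknown nonlinear plant. They use a known disturbance bound and known stability constants, and their bounds contain additive terms.

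*Untrusted advice and online control.* Safety and efficiency correspond to robustness and consistency in learning-augmented algorithms. The control results in [5], [6] use known matrices $A,B$, as does counterfactual tracking [7]. An exponential tradeoff like our bound for switching is known for metrical task systems [8]. For unknown plants, nonstochastic control [9], [10] competes with a whole class of stabilizing gains, a larger benchmark than ours. Its additive regret grows with the horizon and with a bound on the disturbance, so it gives neither a finite gain nor a multiplicative guarantee.

*Finite-gain adaptive control.* Adaptive controllers with finite $\ell_2$ gain appear in [11]–[13]. They do not aim to reproduce a given controller's response to each disturbance. We borrow two ideas from this work: accumulated squared residuals as a summary of the data [12], and epochs triggered by state energy together with lower bounds on the disturbance energy [13].

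*Watermarking.* A private random input that exposes a replayed signal is due to Mo and Sinopoli [14]. It was developed in [15] and, for unknown plants, in [16]. Here it exposes a disturbance that imitates instability. To our knowledge, guarantees 1 and 2 have not previously been obtained together for an unknown plant.

### Outline

Section II states the problem and the safeguard. Section III gives the upper and lower bounds. Section IV treats nonlinear controllers and pointwise state bounds, and Section V concludes. Supporting results are proved in the appendices.

### Notations

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, and $s_{\min}(\cdot)$ for the least singular value of a tall matrix. The Lebesgue measure of a set $\Omega$ is $|\Omega|$. The letters $C,c$ denote positive constants that may change between occurrences. They depend only on the plant, the two controllers and the cost weights, and never on $\varepsilon$, the horizon or the disturbance.

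## II. Problem Formulation and Proposed Safeguard

Consider the plant
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0, \tag{1}$$
with $x_k,w_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The matrices $A,B$ are unknown. The disturbance $w=(w_k)$ is an arbitrary fixed sequence, possibly unbounded. For $Q,R\succ0$, the cost up to time $T$ is
$$J_T=\sum_{k=0}^{T-1}\big(x_{k+1}^\top Qx_{k+1}+u_k^\top Ru_k\big).$$
We write $J_T^K$ for the cost of $u=Kx$ under the same disturbance. Two gains are given:

- a *primary gain* $K_1$, about which nothing is promised;
- a *fallback gain* $K_0$, with $\rho(A+BK_0)<1$.

A *safeguard* is a sequence of measurable maps $u_k=\mu_k(\omega,x_0,\dots,x_k)$, where $\omega$ is a random seed. It is *deterministic* if it ignores $\omega$, and *switching* if $u_k\in\{K_0x_k,K_1x_k\}$ always. The supervisor of [1] is both. Unless a random disturbance is introduced, expectations are over the seed alone.

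Let $p=n+m$ and $z_k=(x_k,u_k)\in\mathbb R^p$. Define the disturbance energy, the observed energy and the least-squares residual by
$$N_k=\sum_{j<k}\|w_j\|^2,\qquad E_k=\sum_{j<k}\big(\|x_{j+1}\|^2+\|u_j\|^2\big),\qquad \ell_k=\min_{\Theta\in\mathbb R^{n\times p}}\sum_{j<k}\|x_{j+1}-\Theta z_j\|^2 .$$
The last two can be computed at time $k$ from the Gram matrix of the data. Note that $\sum_{j<k}\|z_j\|^2\le E_k$. By (1), every input sequence therefore satisfies
$$\ell_k\le N_k\le c_0E_k,\qquad c_0=2+2\|[A\ B]\|^2. \tag{2}$$
Since $cE_T\le J_T\le CE_T$, every input sequence has cost at least $cN_T$.

Fix $\varepsilon\in(0,1/3]$ and set
$$L=p(2n+1)(p+n+1),\qquad a_i=\Big(1+\frac1{12p}\Big)^i,\qquad I=\min\Big\{i\ge0:\ a_i>\tfrac14\log\tfrac1\varepsilon\Big\}.$$
The *watermark* $(\xi_k)$ is i.i.d. and uniform on $[-1,1]^m$. In the algorithm, $k$ always denotes the current time.

---

**Algorithm 1: Watermarked safeguard**

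**Input:** gains $K_0,K_1$ and parameter $\varepsilon$.

1. Set $f\gets0$. Apply $u_k=0$ while $E_k=0$.
2. *Start an epoch.* Set $S\gets E_k$ and $i\gets0$.
3. While $\ell_k<\varepsilon S$ and $i<I$, run *probe* $i$: apply $u_k=K_1x_k+e^{a_i}\sqrt{\varepsilon S}\,\xi_k$ for $L$ steps, and then set $i\gets i+1$.
4. If $\ell_k\ge\varepsilon S$, the epoch *passes*. Set $f\gets0$, apply $u_k=K_1x_k$ while $E_k<2S$, and go to line 2.
5. Otherwise the epoch *fails*. Set $f\gets f+1$, apply $u_k=K_0x_k$ while $E_k<fS/\varepsilon$, and go to line 2.

---

By (2), a pass proves that the disturbance energy is at least $\varepsilon S$. A disturbance can keep $\ell_k$ small by imitating another linear plant, but it is unlikely to imitate that plant's response to the watermark. The probes grow doubly exponentially in amplitude, so few are needed and the expensive ones are rarely reached. Line 5 is a dwell time measured in energy. The counter $f$ lengthens it until it outlasts the unknown transient of $K_0$.

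Let $\tau_r$ be the start of epoch $r$, and let $S_r=E_{\tau_r}$. An epoch may last forever. By construction,
$$S_{r+1}\ge2S_r,\qquad e^{2a_i}\varepsilon\le\sqrt\varepsilon\ \ (i<I),\qquad I\le1+C\log\log(1/\varepsilon). \tag{3}$$

## III. Main Theoretical Results

### A. Upper bound on the LQ cost

Since $A+BK_0$ is stable, there is $\gamma_0\ge1$ such that
$$E_k\le\gamma_0(E_t+N_k)\quad\text{whenever the fallback is applied at times }t,\dots,k-1. \tag{4}$$
The first lemma limits the growth within one epoch.

**Lemma 1.** *There is a number $G$ with $1\le G\le C\log^c(1/\varepsilon)$ such that, for every disturbance and every realization of the watermark, $E_k\le G(S_r+N_k)$ whenever $\tau_r\le k\le\tau_{r+1}$.*

**Theorem 2.** *Let $\rho(A+BK_0)<1$ and let $K_1$ be arbitrary. For every $\varepsilon\in(0,1/3]$, every $T$, every disturbance and every realization of the watermark, Algorithm 1 satisfies*
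$$J_T\le C\varepsilon^{-1}\log^c(1/\varepsilon)\,N_T. \tag{5}$$
*The same bound holds with $J_T^{K_0}$ in place of $N_T$.*

*Proof.* Put $\varrho_r=S_r/N_{\tau_r}$ and $f_*=\lfloor2G\varepsilon\rfloor$. The first epoch starts just after the first nonzero disturbance, so $\varrho_1=1$. If epoch $r$ ends, Lemma 1 gives $S_{r+1}\le G(S_r+N_{\tau_{r+1}})$. There are three cases.

- The epoch passes. Then $\varepsilon S_r\le N_{\tau_{r+1}}$ by (2), so $\varrho_{r+1}\le2G/\varepsilon$.
- It fails, and the updated counter satisfies $f>f_*$. Then $S_{r+1}\ge fS_r/\varepsilon\ge2GS_r$. Hence $S_{r+1}\le S_{r+1}/2+GN_{\tau_{r+1}}$, so $\varrho_{r+1}\le2G$.
- It fails with $f\le f_*$. Then $\varrho_{r+1}\le G(\varrho_r+1)$.

The third case occurs at most $f_*$ times in a row. Therefore $\varrho_r\le(2G)^{f_*+1}/\varepsilon$ for all $r$, and Lemma 1 yields
$$E_k\le(2G)^{f_*+2}\varepsilon^{-1}N_k\quad\text{for all }k.$$
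For small $\varepsilon$ we have $f_*=0$. For the remaining values of $\varepsilon$, both $G$ and $f_*$ are bounded. Thus $(2G)^{f_*}\le C$, which proves (5). The last claim follows from $J_T^{K_0}\ge cN_T$. ∎

Because (5) holds for every realization, it also covers disturbances that react to the trajectory.

### B. Upper bound on the performance loss

The main tool says that a short watermark forces the residual to reveal part of the past disturbance energy, whatever the disturbance does during the probe.

**Theorem 3.** *Let $(A,B)$ be controllable. Fix a disturbance, times $\tau\le t$, and inputs $u_0,\dots,u_{t-1}$ with $E_\tau>0$. Let $\sigma>0$ and apply $u_k=K_1x_k+\sigma\xi_k$ for $t\le k<t+L$. Then, for every $y>0$,*
$$\mathbb P\Big(\ell_{t+L}<\frac{N_\tau}4\min\Big\{1,\frac{\sigma^2y^2}{E_\tau}\Big\}\Big)\le C_0\,y^{1/p},$$
*where $C_0$ depends only on $A$, $B$ and $\|K_1\|$.*

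**Remark 4.** The right side does not deteriorate as $\sigma^2/E_\tau\to0$. This is why the first probe needs energy only of order $\varepsilon S$.

Write the departure from the primary controller as
$$d_k=u_k-K_1x_k=d_k^{\rm w}+d_k^{\rm f}.$$
Here $d^{\rm w}_k$ equals $d_k$ during probes, $d^{\rm f}_k$ equals $d_k$ during line 5, and both vanish otherwise.

**Theorem 5.** *Let $(A,B)$ be controllable and let both gains be stabilizing. There are constants $\varepsilon_1>0$ and $C_1\ge1$ such that, for $\varepsilon\le\varepsilon_1$ and every fixed disturbance:*

1. *$E_k\le C_1N_k$ for all $k$ and every realization of the watermark;*
2. *$\mathbb E\sum_{k<T}\|d^{\rm w}_k\|^2\le C\varepsilon N_T$ for all $T$;*
3. *$\mathbb E\sum_{k<T}\|d^{\rm f}_k\|^2\le C\varepsilon^2N_T$ for all $T$.*

The efficiency guarantee follows.

**Theorem 6.** *Let $(A,B)$ be controllable and let both gains be stabilizing. For every $\varepsilon\in(0,1/3]$, every $T$ and every fixed disturbance, Algorithm 1 satisfies*
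$$\big|\mathbb EJ_T-J_T^{K_1}\big|\le C\varepsilon\,J_T^{K_1}.$$

*Proof.* Recall that $N_T\le CJ_T^{K_1}$. For $\varepsilon>\varepsilon_1$, the claim therefore follows from Theorem 2 by enlarging $C$. Assume $\varepsilon\le\varepsilon_1$.

Let $(\check x,\check u)$ be the trajectory of $u=K_1x$. Stack the vectors $(Q^{1/2}\check x_{k+1},R^{1/2}\check u_k)$, $k<T$, into a deterministic vector $\check y$, so that $\|\check y\|^2=J_T^{K_1}$. We have
$$x_{k+1}-\check x_{k+1}=(A+BK_1)(x_k-\check x_k)+Bd_k,\qquad u_k-\check u_k=K_1(x_k-\check x_k)+d_k.$$
Hence $J_T=\|\check y+\mathcal Md\|^2$, where $d=(d_k)_{k<T}$ and $\mathcal M$ is a deterministic matrix. Stability gives $\|\mathcal M\|\le C$ uniformly in $T$.

Each $d_k^{\rm w}$ is $\xi_k$ times a bounded scalar determined by $\xi_0,\dots,\xi_{k-1}$, so $\mathbb Ed^{\rm w}=0$. Consequently,
$$\mathbb EJ_T-J_T^{K_1}=2\check y^\top\mathcal M\,\mathbb Ed^{\rm f}+\mathbb E\|\mathcal Md\|^2 .$$
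By Theorem 5, the first term is at most $C\varepsilon(J_T^{K_1}N_T)^{1/2}$ in absolute value, and the second is at most $C\varepsilon N_T$. ∎

Integrating over the disturbance gives bounds of the type studied in [1].

**Corollary 7.** *Let $w$ be a random process, independent of the watermark, with $\bar W=\limsup_T\mathbb EN_T/T<\infty$. Then the average cost $J=\limsup_T\mathbb EJ_T/T$ is at most $C\varepsilon^{-1}\log^c(1/\varepsilon)\bar W$. Under the hypotheses of Theorem 6, it is also at most $1+C\varepsilon$ times the average cost of $K_1$.*

For i.i.d. noise with a fourth moment, the bounds in [1] pair a loss $O(\varepsilon)$ with a cost bound $O(\varepsilon^{-2})$. Corollary 7 improves the exponent and needs neither independence over time nor a fourth moment. For a fixed Gaussian law, the tradeoff in [1] is better than that of Corollary 7. The cost bound in [1] is also independent of $K_1$, whereas the constants in (5) depend on $\|K_1\|$.

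### C. Lower bounds

Let $n=m=1$, $Q=R=1$, $K_0=0$ and $K_1=1$. Consider the two plants
$$\mathcal P_s:\ x_{k+1}=\tfrac14(x_k-u_k)+w_k,\qquad\qquad \mathcal P_u:\ x_{k+1}=2u_k+w_k .$$
Both are controllable and stabilized by $K_0$. The gain $K_1$ stabilizes $\mathcal P_s$ and destabilizes $\mathcal P_u$. Suppose that, for some $\varepsilon>0$ and $\Gamma<\infty$, a safeguard satisfies
$$\mathbb EJ_T\le(1+\varepsilon)J_T^{K_1}\ \text{ on }\mathcal P_s,\qquad \mathbb EJ_T\le\Gamma N_T\ \text{ on }\mathcal P_u, \tag{6}$$
for all $T$ and all fixed disturbances. The safeguard may be designed for this particular pair.

By integration, (6) extends to random disturbances independent of the seed, with expectations on both sides. Taking $w=0$ shows that $u_0=0$ almost surely. As before, let $d_k=u_k-x_k$.

**Lemma 8.** *Assume (6). Let $(U_k)$ be i.i.d., uniform on $[-1,1]$ and independent of the seed. Let $\theta_k\ge0$ satisfy $\sum_{k\ge1}2^{-k}\theta_k\le1$. Drive $\mathcal P_s$ by $w_0=1$ and $w_k=2w_{k-1}+\theta_kU_k$. Then $\mathbb Ed_k^2\le300\,\varepsilon4^k$ for all $k\ge1$.*

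**Theorem 9.** *Assume (6).*

1. *If the safeguard is deterministic, then $\varepsilon\ge1/1025$.*
2. *If the safeguard is switching, then $\Gamma\ge\frac18\cdot4^{1/(2400\varepsilon)}$.*
3. *For every safeguard, $\Gamma\ge c\,\varepsilon^{-1}\log^2(1/\varepsilon)$ if $\varepsilon\le\varepsilon_0$, where $c,\varepsilon_0>0$ are absolute constants.*

*Proof.* **Part 1.** Run the safeguard on $\mathcal P_u$ with $w=(1,0,0,\dots)$. Then $x_1=1$ and $x_{j+1}=2(x_j+d_j)$ for $j\ge1$. If $|d_j|\le|x_j|/4$ held for all $j$, the state would grow geometrically, contradicting $\Gamma<\infty$. Let $k\ge1$ be the first time with $|d_k|>|x_k|/4$. For $j<k$ we then have $0\le x_j\le\frac23x_{j+1}$ and $|d_j|\le x_{j+1}/6$.

On $\mathcal P_s$, the disturbance $w_j=x_{j+1}+d_j/4$, $j<k$, reproduces $x_0,\dots,x_k$, and hence also $d_k$. It satisfies
$$2\sum_{j<k}w_j^2\le2\Big(\frac{25}{24}\Big)^2\frac95\,x_k^2\le4x_k^2\le64d_k^2 .$$
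Choose $w_k=-256d_k$. Then
$$J_{k+1}\ge x_{k+1}^2\ge(256^2+128)d_k^2,\qquad J_{k+1}^{K_1}=2\sum_{j<k}w_j^2+w_k^2\le(256^2+64)d_k^2 .$$
The ratio of the two costs is at least $1+1/1025$.

**Part 2.** With the same seed, run $\mathcal P_s$ with $w_k=2^k$ and $\mathcal P_u$ with $w=(1,0,0,\dots)$. Let $\tau$ be the first $k\ge1$ with $d_k\ne0$. Both runs have $x_k=2^{k-1}$ for $1\le k\le\tau$, so $\tau$ is the same in both. A switching safeguard has $|d_\tau|=2^{\tau-1}$. Lemma 8 with $\theta_k=0$ therefore gives $\mathbb P(\tau=k)\le1200\varepsilon$.

For $T=1+\lfloor1/(2400\varepsilon)\rfloor$, it follows that $\mathbb P(\tau\ge T)\ge1/2$. On $\mathcal P_u$ this yields $\Gamma\ge\mathbb Ex_T^2\ge4^{T-1}/2$.

**Part 3.** We add just enough noise to $\mathcal P_u$ to hide the departures that Lemma 8 permits.

*a) Choice of scales.* For $i\in\mathbb Z$, define
$$\nu(i)=2^{-|i|/4},\qquad b(i)=\begin{cases}2^{i/2},&i\le0,\\2^{2^i},&i\ge1,\end{cases}\qquad\theta(i)=\nu(i)+3b(i),$$
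and
$$H=\sum_{i\in\mathbb Z}\frac{4^i}{b(i)^2}\prod_{j<i}\frac{\theta(j)}{\nu(j)} .$$
The product $\prod_{j\le0}(1+3\cdot2^{j/4})$ converges, so the terms with $i\le0$ are $O(2^i)$. For $i\ge1$ the product is at most $2^{2^i+O(i^2)}$, while $b(i)^2=2^{2\cdot2^i}$. Hence $H<\infty$.

Let $k_0$ be the largest integer with $600H\varepsilon4^{k_0}\le1$, and let $T=k_0+\lfloor\log_2(k_0/2)\rfloor$. For $1\le k<T$, let $\nu_k,b_k,\theta_k$ be the values of $\nu,b,\theta$ at $k-k_0$. Put $\theta_k=0$ for $k\ge T$. Then $\theta_k\le4\cdot2^{(k-k_0)/4}$ for $k\le k_0$, and $\theta_k\le4\cdot2^{k_0/2}$ for $k>k_0$. For small $\varepsilon$, this gives
$$\sum_{k\ge1}2^{-k}\theta_k=O(2^{-k_0/4})\le\tfrac12. \tag{7}$$

*b) Change of measure.* Drive $\mathcal P_s$ as in Lemma 8. Drive $\mathcal P_u$ by $w_0=1$ and $w_k=\nu_kU_k$ for $1\le k<T$. Call the two laws $\mathbb P_s$ and $\mathbb P_u$.

Put $y_j=x_{j+1}-2u_j$. In both experiments $x_1=1$, and $d_0,\dots,d_k$ are the same functions of the seed and $y_1,\dots,y_{k-1}$. Substitution in the two plants gives
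$$y_j=\nu_jU_j\ \text{ on }\mathcal P_u,\qquad y_j=\theta_jU_j+\tfrac12d_{j-1}-\tfrac94d_j\ \text{ on }\mathcal P_s .$$

Let $\tau$ be the first $k\in[1,T)$ with $|d_k|>b_k$, and let $\tau=T$ if there is none. For $j<\tau$, the shift $\frac12d_{j-1}-\frac94d_j$ is at most $3b_j$ in absolute value. Given the seed and the past, $y_j$ then has density $1/(2\theta_j)$ under $\mathbb P_s$ throughout $[-\nu_j,\nu_j]$. Under $\mathbb P_u$ it is uniform on that interval. Multiplying the density ratios and applying Lemma 8 with Markov's inequality, we get, for $k<T$,
$$\mathbb P_u(\tau=k)\le\mathbb P_s(\tau=k)\prod_{j=1}^{k-1}\frac{\theta_j}{\nu_j}\le\frac{300\varepsilon4^k}{b_k^2}\prod_{j=1}^{k-1}\frac{\theta_j}{\nu_j}.$$
Summing over $k$ gives $\mathbb P_u(\tau<T)\le300H\varepsilon4^{k_0}\le1/2$.

*c) Growth.* On $\mathcal P_u$, the event $\tau=T$ implies $|2d_k+w_k|\le\theta_k$ for $1\le k<T$. By (7),
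$$x_T=2^{T-1}\Big(1+\sum_{k=1}^{T-1}2^{-k}(2d_k+w_k)\Big)\ge2^{T-2}$$
on this event. Also $N_T\le1+\sum_i\nu(i)^2<7$. Thus $7\Gamma\ge4^{T-2}/2$. Finally, $4^T\ge4^{k_0}k_0^2/16$ and $4^{k_0}>1/(2400H\varepsilon)$, which proves the claim. ∎

Running Algorithm 1 with parameter $\varepsilon/C$ gives the matching upper bound.

**Corollary 10.** *As $\varepsilon\to0$, the infimum of the values $\Gamma$ for which some safeguard satisfies (6) is $\varepsilon^{-1}(\log(1/\varepsilon))^{\Theta(1)}$.*

The disturbances used in the proof of Theorem 9 are bounded in terms of $\varepsilon$ and $\Gamma$. After rescaling all signals, the theorem therefore remains true if (6) is required only for $|w_k|\le1$.

## IV. Extension to Nonlinear Controllers and Pointwise Bounds

Replace $K_1x$ in Algorithm 1 by a map $\pi(x)$, such as a neural network. Replace $K_0$ by a deterministic causal controller that is reinitialized each time line 5 is entered. The plant is still (1).

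**Assumption 11.** The map $\pi$ is Lipschitz and $\pi(0)=0$. There is $\gamma<\infty$ such that the fallback, started at any time $t$ and any state, gives
$$\sum_{j=t}^k\|z_j\|^2\le\gamma\Big(\|x_t\|^2+\sum_{j=t}^{k-1}\|w_j\|^2\Big)$$
for all $k\ge t$ and all disturbances.

The fallback may thus be an adaptive controller with a bound of the kind proved in [12]. In that case no stabilizing linear gain needs to be known.

Call $\pi$ *incrementally stabilizing* if there is $\gamma'<\infty$ such that any two solutions $(x,g)$ and $(x',g')$ of $x_{j+1}=Ax_j+B\pi(x_j)+g_j$ satisfy, for all $k$,
$$\sum_{j\le k}\|x_j-x_j'\|^2\le\gamma'\Big(\|x_0-x_0'\|^2+\sum_{j<k}\|g_j-g_j'\|^2\Big). \tag{8}$$

**Theorem 12.** *Under Assumption 11, the bound (5) holds. Suppose also that $(A,B)$ is controllable and $\pi$ is incrementally stabilizing. Let $(\check x,\check u)$ and $J^\pi_T$ be the trajectory and cost of $u=\pi(x)$. Then, for every $\varepsilon\in(0,1/3]$, every $T$ and every fixed disturbance,*
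$$\mathbb E\sum_{k<T}\big(\|x_{k+1}-\check x_{k+1}\|^2+\|u_k-\check u_k\|^2\big)\le C\varepsilon J_T^\pi,\qquad \mathbb EJ_T\le(1+C\sqrt\varepsilon)J_T^\pi .$$

*Proof.* Assumption 11 implies (4). Appendices A and B use only that the primary controller is Lipschitz and vanishes at zero. Thus Lemma 1 and Theorems 2 and 3 carry over.

Put $d_k=u_k-\pi(x_k)$. Appendix C uses two further facts about the controllers, (10) and (13). Inequality (10) follows from (8) by comparison with the zero solution. For (13), Assumption 11 gives $\|u_k\|^2\le\gamma(E_k+N_k)$ at each fallback time $k$, so $\sum_{j\le k}\|d_j^{\rm f}\|^2\le C(E_k+N_k)$. Hence Theorem 5 carries over as well.

For $\varepsilon\le\varepsilon_1$, apply (8) with $g_j=w_j+Bd_j$ and $g'_j=w_j$. Together with Theorem 5, the Lipschitz property and $N_T\le CJ_T^\pi$, this proves the first inequality. For $\varepsilon>\varepsilon_1$ it follows from (5). The second inequality follows from the first by Minkowski's inequality. ∎

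An energy bound does not by itself keep the state bounded under a persistent disturbance. For linear gains, exponential forgetting gives this too.

**Corollary 13.** *Let $\rho(A+BK_0)<\lambda<1$, and run Algorithm 1 on the scaled signals $\lambda^{-k}x_k$ and $\lambda^{-k}u_k$. Then, for every disturbance and every realization,*
$$\|x_k\|^2\le C\varepsilon^{-1}\log^c(1/\varepsilon)\sum_{j<k}\lambda^{2(k-1-j)}\|w_j\|^2 .$$
*If also $(A,B)$ is controllable and $\rho(A+BK_1)<\lambda$, the conclusion of Theorem 6 holds. The constants now depend on $\lambda$ as well.*

*Proof.* The scaled signals obey (1) with matrices $(A/\lambda,B/\lambda)$ and disturbance $\lambda^{-k-1}w_k$. Theorem 2 gives the first claim.

Theorem 6, with weights $(Q,\lambda^{-2}R)$, gives the relative error bound for each of the quantities
$$V_t=\sum_{k<t}\lambda^{2(t-1-k)}\big(x_{k+1}^\top Qx_{k+1}+u_k^\top Ru_k\big).$$
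The bound passes to the positive combination $J_T=V_T+(1-\lambda^2)\sum_{t<T}V_t$. ∎

## V. Conclusion

On an unknown controllable linear plant with a stabilizing fallback, a watermark and a least-squares test protect an uncertified gain without any model or bound for the disturbance. An expected relative loss $O(\varepsilon)$ on every fixed disturbance costs a squared gain of $\varepsilon^{-1}$ times a power of $\log(1/\varepsilon)$. In the worst case over plants this order is necessary, and it is out of reach of both deterministic and switching safeguards.

Our exponent $c$ is large and depends on the plant, and we have not determined its optimal value. Output feedback and nonlinear plants are not treated here.

## Appendix A. Proof of Lemma 1

In this appendix and the next, write $\pi(x)=K_1x$, and let $\kappa$ be the Lipschitz constant of $\pi$.

In lines 3 and 4 of Algorithm 1, (3) gives
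$$\|u_k\|\le\kappa\|x_k\|+\sqrt{mS_r}\le(\kappa+\sqrt m)\sqrt{E_k}.$$
Hence $E_{k+1}\le\beta(E_k+\|w_k\|^2)$ at these times, for a constant $\beta\ge1$.

Line 3 lasts at most $LI$ steps, so $E_k\le\beta^{LI}(S_r+N_k)$ up to its end. Every step of line 4 starts with $E_k<2S_r$, so it ends with $E_{k+1}\le\beta(2S_r+N_{k+1})$. Up to the end of line 5, (4) gives $E_k\le\gamma_0(\beta^{LI}+1)(S_r+N_k)$.

Thus $G=2\gamma_0\beta^{LI+1}$ works. By (3), it is at most $C\log^c(1/\varepsilon)$. ∎

## Appendix B. Proof of Theorem 3

### A. Supporting lemma

We use the multivariate Remez inequality of Brudnyi and Ganzburg [17]. Let $\mathcal K\subset\mathbb R^d$ be a convex body and let $\Omega\subset\mathcal K$ be measurable with $|\Omega|>0$. Every real polynomial $\varphi$ of degree at most $s$ satisfies
$$\sup_{\mathcal K}|\varphi|\le\big(4d\,|\mathcal K|/|\Omega|\big)^s\sup_\Omega|\varphi|. \tag{9}$$

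For $v=(v_0,\dots,v_{L-1})\in\mathbb R^{mL}$, let $\chi_0=0$ and $\chi_{j+1}=A\chi_j+Bv_j$. Let $\zeta(v)$ be the $L\times p$ matrix with rows $(\chi_j^\top,v_j^\top)$. It is linear in $v$.

**Lemma 14.** *Let $(A,B)$ be controllable and let $\mathcal K\subset\mathbb R^{mL}$ be a cube. There is a constant $C$, depending only on $A,B,\mathcal K$, such that*
$$\big|\{v\in\mathcal K:\ s_{\min}(\Pi\zeta(v))\le y\}\big|\le Cy^{1/p}$$
*for all $y>0$ and all orthogonal projectors $\Pi$ on $\mathbb R^L$ with $\dim\ker\Pi\le p+n$.*

*Proof.* Let $\varphi_\Pi(v)=\det(\zeta(v)^\top\Pi\zeta(v))$, a nonnegative polynomial of degree at most $2p$. We first show that it is not identically zero.

For any $(x,u)\in\mathbb R^p$, controllability lets us steer from $0$ to $x$ in $n$ steps, apply $u$, and return to $0$ in $n$ more steps. Concatenate these inputs over a basis of $\mathbb R^p$. This gives an input block of length $p(2n+1)$ that starts and ends at the zero state and whose response matrix has rank $p$.

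Divide the $L$ time steps into $p+n+1$ slots of this length. Placing the block in one slot, with zero input elsewhere, gives a matrix $\zeta(v)$ of rank $p$ whose columns are supported in that slot. The resulting $p+n+1$ column spaces have disjoint supports. If each contained a nonzero vector of $\ker\Pi$, that kernel would have dimension at least $p+n+1$. So for some slot $\Pi\zeta(v)$ has rank $p$, and $\varphi_\Pi(v)>0$.

It follows that $\max_{\mathcal K}\varphi_\Pi>0$. This maximum is continuous in $\Pi$, and the admissible projectors form a compact set. Hence it is at least some $c>0$ independent of $\Pi$.

Let $\Omega$ be the set in the statement. The singular values of $\Pi\zeta(v)$ are uniformly bounded on $\mathcal K$, so $\varphi_\Pi\le Cy^2$ on $\Omega$. If $|\Omega|>0$, (9) gives $c\le C|\Omega|^{-2p}y^2$, as required. ∎

### B. Proof of Theorem 3

*a) The response to the watermark.* Let $z^\circ_k=(x^\circ_k,u^\circ_k)$, $t\le k<t+L$, be the trajectory obtained with the watermark set to zero. Put
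$$v_j=\frac{u_{t+j}-u^\circ_{t+j}}\sigma=\xi_{t+j}+\frac{\pi(x_{t+j})-\pi(x^\circ_{t+j})}\sigma .$$
Then $x_{t+j}-x^\circ_{t+j}=\sigma\chi_j$ and $\|v_j\|\le\sqrt m+\kappa\|\chi_j\|$. By induction, $v$ lies in a cube $\mathcal K$ that depends only on $A,B,\kappa$. Given $v_0,\dots,v_{j-1}$, the vector $v_j$ is uniform on a translate of $[-1,1]^m$. So $v$ has a density bounded by $1$.

Let $W\in\mathbb R^{L\times n}$ and $Z^\circ\in\mathbb R^{L\times p}$ have rows $w_k^\top$ and $(z_k^\circ)^\top$ for $t\le k<t+L$. Let $\Pi$ project onto the orthogonal complement of their $p+n$ columns. Since the disturbance is fixed, $\Pi$ does not depend on the watermark. For $Y=s_{\min}(\Pi\zeta(v))$, Lemma 14 gives
$$\mathbb P(Y\le y)\le C_0y^{1/p}.$$

*b) Every model leaves a residual.* For any $\Theta$, put $D=[A\ B]-\Theta$, so that $x_{j+1}-\Theta z_j=w_j+Dz_j$.

If $\|D\|^2\le N_\tau/(4E_\tau)$, the data before time $\tau$ give
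$$\Big(\sum_{j<\tau}\|w_j+Dz_j\|^2\Big)^{1/2}\ge\sqrt{N_\tau}-\|D\|\sqrt{E_\tau}\ge\tfrac12\sqrt{N_\tau}.$$
Otherwise, the data of the probe give
$$\sum_{j=t}^{t+L-1}\|w_j+Dz_j\|^2=\big\|W+(Z^\circ+\sigma\zeta(v))D^\top\big\|_F^2\ge\sigma^2\|\Pi\zeta(v)D^\top\|_F^2\ge\frac{\sigma^2Y^2N_\tau}{4E_\tau}.$$
Thus $\ell_{t+L}\ge\frac14N_\tau\min\{1,\sigma^2Y^2/E_\tau\}$ for every realization. The event in the theorem therefore implies $Y<y$. ∎

## Appendix C. Proof of Theorem 5

Fix a nonzero disturbance, the zero case being trivial. We decrease $\varepsilon_1$ finitely many times, each time by a condition that does not involve the disturbance. Since $K_1$ is stabilizing, there is $\gamma_1\ge1$ such that every input sequence satisfies
$$E_k\le\gamma_1\Big(E_t+N_k+\sum_{j=t}^{k-1}\|d_j\|^2\Big),\qquad t\le k. \tag{10}$$

### A. Proof of statement 1

By (3), epoch $r$ injects watermark energy at most $mLI\sqrt\varepsilon\,S_r$, and $\sum_{r:\tau_r\le k}S_r\le2E_k$. For small $\varepsilon$, the total watermark energy before time $k$ is therefore at most $E_k/(2\gamma_1)$. Then (10) gives
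$$E_k\le2\gamma_1(E_t+N_k)\quad\text{if the fallback is not used at times }t,\dots,k-1. \tag{11}$$
Combining this with (4), and putting $\gamma_2=\gamma_0(2\gamma_1+1)$, we obtain
$$E_k\le\gamma_2(S_r+N_k),\qquad\tau_r\le k\le\tau_{r+1}. \tag{12}$$

If a failed epoch $r$ ends at time $t$, then $S_r\le\varepsilon E_t$. For $\varepsilon\le1/(2\gamma_2)$, (12) then gives $E_t\le2\gamma_2N_t$.

Now take any epoch $r$. Let $t\le\tau_r$ be the end of the last failed epoch before it, or $t=0$ if there is none. By (11), $S_r\le2\gamma_1(2\gamma_2+1)N_{\tau_r}$. Substituting this into (12) proves $E_k\le C_1N_k$.

### B. Proof of statement 2

Let $\mathcal F_k$ be generated by $\xi_0,\dots,\xi_{k-1}$. The starting times of epochs and probes are stopping times for this filtration. Assume $4C_1\varepsilon\le1$.

Condition on the past at the start of probe $i$ of epoch $r$. Apply Theorem 3 with $\tau=\tau_r$, $\sigma^2=e^{2a_i}\varepsilon S_r$ and $y=2\sqrt{C_1}e^{-a_i}$. The threshold in that theorem equals $C_1\varepsilon N_{\tau_r}$, which is at least $\varepsilon S_r$ by statement 1. So the probe ends with $\ell<\varepsilon S_r$ with conditional probability at most $C_2e^{-a_i/p}$, for a constant $C_2\ge1$.

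We have $\sum_{j<i}a_j=12p(a_i-1)$. Given $\mathcal F_{\tau_r}$, the probability that probes $0,\dots,i-1$ are all run and all end with $\ell<\varepsilon S_r$ is therefore at most
$$q_i=C_2^{\,i}e^{-12(a_i-1)},\qquad0\le i\le I.$$
The conditional expected watermark energy of the epoch is then at most
$$mL\,\varepsilon S_r\sum_{i\ge0}C_2^{\,i}e^{12-10a_i}\le C\varepsilon S_r .$$
The series converges because $a_i$ grows geometrically. The event $\{\tau_r<T\}$ belongs to $\mathcal F_{\tau_r}$, and $\sum_{r:\tau_r<T}S_r\le2C_1N_T$. Summing over $r$ proves statement 2.

### C. Proof of statement 3

Given $\mathcal F_{\tau_r}$, epoch $r$ fails with probability at most $q=q_I\le e^{12}C_2^{\,I}\varepsilon^3$. By (3), $q\le\varepsilon^{5/2}$ for small $\varepsilon$. Also $\|d^{\rm f}_j\|\le\|K_1-K_0\|\|x_j\|$, so statement 1 gives
$$\sum_{j\le k}\|d_j^{\rm f}\|^2\le CN_k. \tag{13}$$

The epochs are random, so we compare them with a deterministic partition of time. Let $t_0$ be the first $k$ with $N_k>0$. Let $t_{h+1}$ be the first $k$ with $N_k\ge2N_{t_h}$, or $\infty$ if there is none. Call $[t_h,t_{h+1})$ *stage* $h$. By (2) and statement 1, we have $N_k/c_0\le E_k\le C_1N_k$. This has two consequences.

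- Within stage $h$, $E_k$ lies in $[N_{t_h}/c_0,\,2C_1N_{t_h}]$. So at most $C_3=1+\log_2(2c_0C_1)$ epochs start in any one stage.
- A failed epoch $r$ with counter $f$ has at most $LI$ probe times. At its fallback times, $N_k$ lies in $[S_r/C_1,\,c_0fS_r/\varepsilon]$. So $[\tau_r,\tau_{r+1})$ contains at most
$$g_f=LI+1+\log_2(c_0C_1f/\varepsilon)\le Cf\log(1/\varepsilon)$$
of the points $t_h$.

Let $F_h$ be the event that the fallback is used at some time in stage $h$. If this happens with counter value $f$, then the current epoch and the $f-1$ epochs before it have all failed. By the second consequence, the first of them started in a stage $h'$ with $h-fg_f\le h'\le h$.

For a fixed $h'$, the probability that some epoch starts in stage $h'$ and begins a run of $f$ failures is at most
$$q^f\sum_r\mathbb P(\tau_r\text{ lies in stage }h')\le C_3q^f .$$
A union bound over $f$ and $h'$ gives
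$$\mathbb P(F_h)\le C_3\sum_{f\ge1}(fg_f+1)q^f\le Cq\log(1/\varepsilon)\le C\varepsilon^2 .$$

By (13), stage $h$ contributes at most $CN_{t_h}\mathbf 1_{F_h}$ to $\sum_k\|d_k^{\rm f}\|^2$. Since $\sum_{h:t_h<T}N_{t_h}\le2N_T$, statement 3 follows. ∎

## Appendix D. Proof of Lemma 8

The assumption on $(\theta_j)$ gives $|w_j|\le2^{j+1}$. Fix $k\ge1$ and replace $w_k$ by $4w_{k-1}$. This does not change $d_0,\dots,d_k$. For the modified disturbance,
$$J_{k+1}^{K_1}=2\sum_{j<k}w_j^2+w_k^2\le\tfrac{56}3\,4^k .$$
In particular $\mathbb EJ_{k+1}<\infty$ by (6), so $d_0,\dots,d_k$ are square integrable.

On $\mathcal P_s$ we have $d_0=0$, $x_{j+1}=w_j-d_j/4$, and $u_j=w_{j-1}+d_j-d_{j-1}/4$ for $j\ge1$. Expanding the cost and discarding nonnegative squares gives
$$J_{k+1}-J_{k+1}^{K_1}\ge\sum_{j=1}^{k-1}(2w_{j-1}-w_j)d_j+\Big(2w_{k-1}-\frac{w_k}2\Big)d_k+\frac{d_k^2}{16}.$$
The middle term vanishes by the choice of $w_k$. Each term of the sum equals $-\theta_jU_jd_j$. It has mean zero, because $d_j$ depends only on the seed and $U_1,\dots,U_{j-1}$. By (6),
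$$\mathbb Ed_k^2\le16\,\varepsilon\,\mathbb EJ_{k+1}^{K_1}\le300\,\varepsilon4^k. \qquad∎$$
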